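# Variable selection in multivariate regression with correlated random design: the optimal sample size in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the $s$ relevant predictors among $p$ in a linear regression with $q$ responses, when the covariance matrices of the predictors and of the errors are unknown. We consider a stepwise search on the log-determinant information criterion that adds single variables and deletes blocks found by submodular minimization. It recovers the relevant set, and computes the global minimizer of the criterion, in polynomial time from $n\ge C\rho\,(q+\log p)$ observations. Here $\rho$ is given by Pillai traces of the coefficient matrix and can be of order $s/q$. The predictors must be well conditioned, but no irrepresentable or incoherence condition is imposed. The sample size can be far below $s\log(p/s)$, where restricted eigenvalue conditions cannot hold. For $q\le\log p$, $s\le\sqrt p$ and bounded signal-to-noise ratio, it is optimal up to a constant for every coefficient matrix. With no condition on the size of the coefficients, the same search attains the minimax rate for a truncated prediction loss.

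**Keywords.** Variable selection; Multivariate linear regression; Random design; Information criterion; Pillai trace; Submodular minimization

## 1. Introduction

When several responses depend on the same few predictors, selecting these predictors jointly should require fewer observations than selecting them for one response. The classical way to do so is to minimize an information criterion [11], which calls for a search over $2^p$ subsets. Leave-one-out statistics avoid this search, but they need $n>p+q$ (see [2]). For random designs, whose importance was stressed in [5], Mbina Mbina, Nkiet and Nguessan [16] proposed a fast method based on the covariance between predictors and residuals. They allowed arbitrary correlations among the predictors and among the errors, kept $p$ and $q$ fixed, and compared their method with the penalized one of [1].

For $p>n$, the available results are of three kinds.

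- Jin and Rao [13] found the exact number of observations needed by an exhaustive search, for fixed $s$ and $q$ and independent Gaussian predictors. It can be about $q$ times smaller than for one response.
- Gains of this size were proved for the group Lasso in [18], under an irrepresentable condition. Gains from the rank of the coefficient matrix were proved for greedy and subspace methods with independent or nearly orthogonal predictors [4, 10, 14]. These conditions keep irrelevant variables out of the model.
- General correlations are handled through restricted eigenvalues of the sample covariance matrix [15, 22]. These eigenvalues degenerate for every design when $n\ll s\log(p/s)$ [21], and this is the range in which the gain from several responses appears.

To our knowledge, no polynomial-time method has been shown to achieve this gain for general correlated predictors. The difficulty is that irrelevant variables then enter the model, and a large enough set of them can imitate a response almost exactly.

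This paper shows that the gain can be achieved. The proof rests on two facts. First, below the restricted eigenvalue threshold a set of predictors can be degenerate only in a few directions. Second, the cost of deleting a block of variables agrees with a submodular function, up to constants and up to these few directions. Section 2 gives the model, the quantity $\rho$ that governs the sample size, and the first fact. Section 3 describes the procedure and states its consistency and optimality. Section 4 compares the results with earlier ones on examples and states their limits. All proofs are in Section 5.

## 2. Model and criterion for selection

We first state the assumptions. We then define the population quantities that measure the difficulty of the problem, and finally the empirical criterion. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the usual order on symmetric matrices.

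### 2.1. Model and statement of the problem

We observe $n$ independent copies of $(X,Y)$, where
$$Y=BX+\varepsilon .$$
The vectors $X\in\mathbb R^p$ and $\varepsilon\in\mathbb R^q$ are centered and independent, with unknown invertible covariance matrices $V$ and $\Sigma$, and $p\ge2$. The columns of $B$ are $b_1,\dots,b_p$, and $B_T$ consists of those with index in $T$. The aim is to estimate
$$S=\{j:\ b_j\ne0\},\qquad s=|S|\ge1 .$$
We make two assumptions, involving a constant $\kappa\ge1$.

**(H1)** For all $u\in\mathbb R^p$, $\mathbb Ee^{\langle u,X\rangle}\le e^{\|u\|^2/2}$. For every $p\times k$ matrix $U$ with orthonormal columns, $U^\top X$ has a density bounded by $(\kappa/2\pi)^{k/2}$.

**(H2)** Either $X$ is Gaussian, or $\mathbb Ee^{\langle u,\Sigma^{-1/2}\varepsilon\rangle}\le e^{\kappa\|u\|^2/2}$ for all $u\in\mathbb R^q$.

**Remark 1.** A Gaussian $X$ satisfies (H1) whenever $\kappa^{-1}I\preceq V\preceq I$. After scaling, so does the sum of such a vector and any independent sub-Gaussian vector. By [19], so does a well-conditioned linear image of independent sub-Gaussian variables with bounded densities. In general (H1) implies $(2\kappa)^{-1}I\preceq V\preceq I$, because a real variable with density at most $a$ has variance at least $1/(12a^2)$.

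Let $\widehat\Sigma$ be the empirical second moment matrix of the $n$ errors, and put
$$\pi_n=P\big(\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|>1/2\big).$$
Chebyshev's inequality gives $\pi_n\le4\,\mathbb E\|\Sigma^{-1/2}\varepsilon\|^4/n$. For sub-Gaussian errors, $\pi_n\le2e^{-n/C}$ when $n\ge Cq$ [20, Theorem 4.6.1]. Here and below, $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

### 2.2. Characterization of the difficulty

For a matrix $M$ with singular values $\sigma_i$, put
$$r(M)=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2},\qquad h(M)=\sum_i\log(1+\sigma_i^2).$$
For $T\subset S$, let $\tau(T)=r(\Sigma^{-1/2}B_T)$ and $\tau_0(T)=h(\Sigma^{-1/2}B_T)$. When $V=I$, these are the population versions of Pillai's trace and of minus the logarithm of Wilks' statistic for the hypothesis $B_T=0$.

The quantity $\tau$ is a standardized form of the criterion of [16]. That criterion is $\xi_K=\|\mathrm{Cov}(X,R)\|_F$, where $R$ is the residual of $Y$ on the predictors in $K$. If $V=I$ and $R$ is first whitened, then $\xi_K^2$ becomes $\tau(S\setminus K)$. Lemma 1 of [16] says that $\xi_K$ vanishes exactly when $S\subset K$. We shall see that its standardized size per omitted variable determines the number of observations needed. Define
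$$\rho=\max_{\emptyset\ne T\subset S}\frac{|T|}{\tau(T)},\qquad \rho_0=\max_{\emptyset\ne T\subset S}\frac{|T|}{\tau_0(T)},\qquad\gamma=\|\Sigma^{-1/2}B\|^2 .$$
The quantity $\rho_0$ is that of Jin and Rao [13], up to a factor 2, and $\gamma$ is the signal-to-noise ratio.

**Lemma 1.** *Let $\beta=\min_{j\in S}\|\Sigma^{-1/2}b_j\|$, $\zeta_j=\Sigma^{-1/2}b_j/\|\Sigma^{-1/2}b_j\|$ and $\psi=\|\sum_{j\in S}\zeta_j\zeta_j^\top\|$. Then*
$$\max(1,s/q)\le\rho\le\psi+\beta^{-2},\qquad \rho_0\le\rho\le\rho_0\,\big(1+\log(1+\gamma)\big).$$

Prediction at a new design point will be assessed by the loss
$$\ell(\widehat B,B)=r\big(\Sigma^{-1/2}(\widehat B-B)V^{1/2}\big).$$
Up to a factor 2, this is the standardized excess prediction error, with the contribution of each principal direction truncated at one. Some truncation is unavoidable when $n\ll s\log(p/s)$, since the untruncated minimax risk is then exponentially large in $s\log(p/s)/n$ [21].

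### 2.3. The empirical criterion

Let $\mathbf X$, $\mathbf Y$ and $\mathbf E$ be the matrices whose rows are the $n$ copies of $X$, $Y$ and $\varepsilon$, divided by $\sqrt n$. Let $x_j$ be the $j$-th column of $\mathbf X$, let $\mathbf X_K$ consist of the columns in $K$, and let $P_K$ be the orthogonal projector onto their span. Put
$$R_K=(I-P_K)\mathbf Y,\qquad W_K=R_K^\top R_K,\qquad L(K)=\log\det W_K .$$
The criterion is
$$\mathrm{IC}_\mu(K)=L(K)+\mu|K|,$$
considered on the sets with $|K|\le n/8$. As in the extended BIC [7], the penalty grows with $\log p$. It will be a multiple of
$$\eta=\frac{q+\log p}{n}.$$

The next result replaces the restricted eigenvalue condition. Given $\Lambda>1$, define the *defect* of a positive definite matrix $H$ with eigenvalues $\lambda_i$ by
$$\Delta(H)=\sum_i\big(|\log\lambda_i|-\log\Lambda\big)_+ ,$$
and put $\Delta(H)=\infty$ if $H$ is singular. The defect is zero exactly when the spectrum lies in $[1/\Lambda,\Lambda]$.

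**Proposition 1.** *Assume (H1), $n\ge32$, $\log p\le n$ and $s,q\le n/8$. Let $Q$ be a fixed orthogonal projector of rank $n-q$ in $\mathbb R^n$, and put $G_N=\mathbf X_N^\top\mathbf X_N$ and $G'_N=\mathbf X_N^\top Q\mathbf X_N$. There is $\Lambda\ge48$, depending only on $\kappa$, such that with probability at least $1-12e^{-n}$ we have $\max_j\|x_j\|^2\le\Lambda$ and*
$$\Delta(G_N)+\Delta(G'_N)\le C\,|N\setminus S|\,\frac{\log p}{n}\qquad\text{for all }N\supset S\text{ with }|N|\le n/4 .$$

For $|N\setminus S|\lesssim n/\log p$, this is a form of the weak restricted isometry property of [6]. For larger sets $G_N$ may be nearly singular, but each bad direction has to be paid for with about $n/\log p$ irrelevant variables. From now on $\Lambda$ is the constant of Proposition 1.

## 3. Selection of variables

This section gives the search procedure, its guarantees, and the corresponding lower bounds.

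### 3.1. The procedure

Let $\hat b_j$, $j\in K$, be the least squares coefficient vectors in the model $K$. For $D\subset K$, put
$$J_K(D)=\log\det\Big(W_K+\sum_{j\in D}\hat b_j\hat b_j^\top\Big)-\log\det W_K .$$
If the columns of $\mathbf X_K$ were orthonormal, this would equal $L(K\setminus D)-L(K)$. Start from $K=\emptyset$ and repeat the following steps.

1. **Deletion.** If $K\ne\emptyset$, find a nonempty $D\subset K$ that minimizes $J_K(D)/|D|$. If deleting $D$ lowers $\mathrm{IC}_\mu$ by at least $\mu/2$, delete it and return to step 1.
2. **Addition.** Otherwise, if $|K|+1\le n/8$ and the best addition of one variable lowers $\mathrm{IC}_\mu$ by at least $\mu/2$, make this addition and return to step 1.
3. **Stop.** Otherwise, return $\widehat S_\mu=K$ and the least squares estimate $\widehat B_\mu$ in this model.

The search also stops if it meets a singular matrix, which does not happen on the events considered below.

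Each move takes a number of arithmetic operations and logarithms that is polynomial in $n,p,q$. Indeed, adding $j$ to $D$ increases $J_K$ by
$$\log\Big(1+\hat b_j^\top\big(W_K+\textstyle\sum_{i\in D}\hat b_i\hat b_i^\top\big)^{-1}\hat b_j\Big),$$
which decreases as $D$ grows. So $J_K(D)-\nu|D|$ is submodular for every $\nu$, and can be minimized in strongly polynomial time [12]. The ratio is then minimized by the usual Newton iteration. Starting from $D=K$, set $\nu=J_K(D)/|D|$ and replace $D$ by a minimizer of $J_K-\nu|\cdot|$, until the minimum is zero. The successive sets decrease strictly in size, so at most $|K|$ minimizations are needed.

We also define a version with no tuning constant. Run the search for $\mu=2^k\cdot20\eta$ with $0\le k\le\lceil\log_2n\rceil$, and let $\widehat S$ be the output with the smallest value of $\mathrm{IC}_{20\eta}$.

**Remark 2.** Forward-backward searches with single deletions were analysed under restricted eigenvalue conditions by Zhang [22], and our proof follows his plan of playing additions against deletions. Our bound on the gain from an addition is related to [9], and the minimization of a submodular surrogate appears in [17]. The reason for deleting blocks is the following. If a large irrelevant set fits one combination of the responses almost exactly, each of its members may be expensive to delete alone, although the whole set is cheap per variable.

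### 3.2. Consistency

The main result places no condition on the nonzero coefficients until part (iii).

**Theorem 2.** *Assume (H1) and (H2). There are $C_0$ and $C_1$, depending only on $\kappa$, such that if $n\ge C_0(s+q+\log p)$, the following holds with probability at least $1-1/p-\pi_n$. For every $\mu\ge C_0\eta$, the search stops after at most $C_1n\log(2+\gamma)$ moves, and:*

*(i) the set $T=S\setminus\widehat S_\mu$ of omitted variables satisfies*
$$\tau(T)\le C_1\mu|T|\qquad\text{and}\qquad|\widehat S_\mu\setminus S|\le C_1|T|;$$

*(ii) $\ell(\widehat B_\mu,B)\le C_1\mu s$;*

*(iii) if $\mu<1/(C_1\rho)$, then $\widehat S_\mu=S$;*

*(iv) if $\mu<1/(C_1\rho_0)$, and in particular in case (iii), then $S$ is the unique minimizer of $\mathrm{IC}_\mu$ over the sets of size at most $n/8$.*

By Lemma 1, $\rho(q+\log p)\ge\max(s,q+\log p)$. So with $\mu=C_0\eta$, exact selection holds under the single condition
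$$n\ge C\rho\,(q+\log p).$$
The choice of $\mu$ needs only a bound on $\kappa$. In the two Gaussian cases, even this is unnecessary.

**Theorem 3.** *Assume (H1), and that $X$ or $\varepsilon$ is Gaussian. There is $C_2$, depending only on $\kappa$, such that if $n\ge C_2\,\rho\,(q+\log p)$, then with probability at least $1-2/p-\pi_n$,*
$$\widehat S=S=\mathop{\mathrm{arg\,min}}_{|K|\le n/8}\Big\{\log\det W_K+20\,|K|\,\frac{q+\log p}{n}\Big\},$$
*and $\widehat S$ is computed in at most $C_2\,n\log n\,\log(2+\gamma)$ moves.*

In both theorems $p$ may be replaced by any larger number. Taking $\max(p,n)$ gives consistency for fixed $p$ as well.

### 3.3. Optimality

The following lower bounds hold for all methods, whatever their computational cost. They are applications of Fano's inequality, and the first follows the argument of [13].

**Theorem 4.** *Fix any law of $X$ satisfying (H1), and let $\varepsilon$ be Gaussian. The law of $X$ and the matrix $\Sigma$ may be known.*

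*(i) Fix any $B$. Suppose that a rule finds the relevant set with probability at least $1/2$ for every matrix obtained by permuting the columns of $B$. Then*
$$n\ge\rho_0\log\frac p{4s}.$$

*(ii) Let $p$ exceed a numerical constant, $s\le\sqrt p$ and $n\ge(1+s/q)(q+\log p)$. For every estimator $\widehat B$, there is $B$ with $s$ nonzero columns such that $\ell(\widehat B,B)\ge c\,s\eta$ with probability at least $1/2$.*

Suppose that $p\ge256$, $s\le\sqrt p$ and $q\le\log p$. By Lemma 1, the smallest sample size $n^*$ at which selection is possible in the sense of (i) satisfies
$$\frac{\rho\log p}{4\,(1+\log(1+\gamma))}\le n^*\le C\rho\log p ,$$
and the upper bound is attained in polynomial time. This holds for each coefficient matrix and each design separately.

Part (ii) shows that Theorem 2(ii), with $\mu=C_0\eta$, gives the minimax rate for every $q$. Up to a constant, its condition on $n$ only says that $s\eta\le\min(s,q)$, a loss that the estimator $\widehat B=0$ already attains.

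## 4. Comparison with existing methods

We take $\Sigma=I$ in the first three examples.

**One response.** For $q=1$, $\rho$ is of order $s+\beta^{-2}$. Theorem 2 gives the familiar sample size $(s+\beta^{-2})\log p$.

**Evenly spread coefficients.** Let $q\le s\le\sqrt p$, $BB^\top=I$ and $\|b_j\|^2=q/s$ for $j\in S$. Then $\gamma=1$ and $s/q\le\rho\le2s/q$. For $q\le\log p$, the optimal sample size is of order $(s/q)\log p$. In particular, with about $\log p$ responses, $Cs$ observations suffice for every design satisfying (H1). Restricted eigenvalue conditions require of order $s\log p$ observations here.

**The group Lasso.** Under an irrepresentable condition, the sufficient condition of [18] requires $n\gtrsim\psi\log(p-s)$ and $n\gg\beta^{-2}\log p$, since their sparsity-overlap function is at least our $\psi$ when $V\preceq I$. By Lemma 1, for $q\le\log p$ and $s\le p/2$, our sample size is never of larger order, and the irrepresentable condition is not needed.

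It can also be much smaller. In the previous example, append one response with coefficient $\sqrt{q/s}$ on every relevant predictor. Then $\psi\ge s/2$. Each matrix $B_T^\top B_T$ increases, so we still have $\rho\le2s/q$. Both bounds persist if $B$ is multiplied by a large number. Even for $V=I$, the threshold $2\psi\log(p-s)$ of [18] then exceeds our sample size by a factor of order at least $q$.

**Small noise.** As $\Sigma\to0$, $\rho$ tends to $\max_T|T|/\mathrm{rank}(B_T)$. If $q\le s$ and any $q$ of the nonzero columns are independent, this limit is $s/q$. We obtain the sample size $s+(s/q)\log p$, which was known for rank-aware pursuit with independent Gaussian predictors and no noise [4].

**Limits of the results.** The constants depend on $\kappa$ and have not been optimized. Assumption (H1) excludes discrete and heavy-tailed predictors, which [16] allows for fixed $p$. For $q\gg\log p$, we do not claim that the sample size for exact selection is optimal. For large $\gamma$, a factor $\log\gamma$ can separate our search from exhaustive minimization. This gap is present already for $q=1$, where there is evidence that it is computational [3].

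## 5. Proofs

### 5.1. Proof of Lemma 1

Since $\tau(S)\le\mathrm{rank}(B)\le\min(s,q)$, we have $\rho\ge\max(1,s/q)$. Next,
$$\Sigma^{-1/2}B_TB_T^\top\Sigma^{-1/2}\succeq\beta^2\sum_{j\in T}\zeta_j\zeta_j^\top .$$
The right side has trace $\beta^2|T|$ and norm at most $\beta^2\psi$. Hence $\tau(T)\ge\beta^2|T|/(1+\beta^2\psi)$, which gives $\rho\le\psi+\beta^{-2}$. The last two inequalities follow by applying
$$\frac x{1+x}\le\log(1+x)\le\frac x{1+x}\big(1+\log(1+x)\big)$$
to the squared singular values of $\Sigma^{-1/2}B_T$, which are at most $\gamma$. ∎

### 5.2. Proof of Proposition 1

We use the bounds
$$(x-1)^a\le\frac{\Gamma(x+a)}{\Gamma(x)}\le(x+a)^a\qquad(x>1,\ a\ge0),\tag{1}$$
which follow from $\log(x-1)\le(\log\Gamma)'(x)\le\log x$.

Fix $N\supset S$ with $d=|N|\le n/4$, and fix $1\le k\le d$. Put $f=|N\setminus S|$ and $z=f\log p/n$. For each pair $(N,k)$ we exclude two events of probability at most $e^{-nk}p^{-f}$. Since $\sum_Np^{-f}\le(1+1/p)^p\le e$, the total excluded probability is at most $12e^{-n}$.

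*Large eigenvalues.* Let $U$ be a $d\times k$ matrix with $\|U\|\le1$, and let $g$ be an independent standard Gaussian vector in $\mathbb R^k$. By (H1),
$$\mathbb Ee^{\|U^\top X_N\|^2/4}=\mathbb Ee^{\langle Ug,X_N\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{k/2}.$$
Hence $\mathbb E\exp(n\|\mathbf X_NU\|_F^2/4)\le2^{nk/2}$. The set of such $U$ has a $1/2$-net for the spectral norm with at most $5^{dk}$ points, and $5^{dk}2^{nk/2}\le e^{nk}$. So, outside an event of probability $e^{-nk}p^{-f}$, we have $\|\mathbf X_NU\|_F^2\le8k+4z$ on the net. Since $U\mapsto\|\mathbf X_NU\|_F$ is a seminorm,
$$\|\mathbf X_NU\|_F^2\le32k+16z\qquad\text{whenever }\|U\|\le1 .\tag{2}$$

Taking $N=S\cup\{j\}$ and $k=1$ gives $\|x_j\|^2\le48$. If $G_N$ has exactly $k$ eigenvalues $\lambda_i$ above $\Lambda\ge48$, then (2) bounds their sum, and
$$\sum_{i\le k}\log(\lambda_i/\Lambda)\le\sum_{i\le k}(\lambda_i/\Lambda-1)\le z .\tag{3}$$

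*Small eigenvalues.* The matrix $H=G'_N$ is almost surely invertible, because $\mathbf X_N$ has a density. Put $m=\lfloor n/8\rfloor\ge n/16$ and $m'=m+d/2\le n/4$. Let $U$ now be uniform among the $d\times k$ matrices with orthonormal columns, and define
$$\Xi=\mathbb E_U\Big[\det(U^\top HU)^{-m'}\,e^{-n\|\mathbf X_NU\|_F^2/2}\Big].$$
For fixed $U$, the matrix $\sqrt n\,\mathbf X_NU$ has density at most $(\kappa/2\pi)^{nk/2}$. Therefore
$$\mathbb E\,\Xi\le\kappa^{nk/2}\,\mathbb E\det(\Phi^\top Q\Phi/n)^{-m'},$$
where $\Phi$ is an $n\times k$ standard Gaussian matrix. By Bartlett's decomposition, $\det(\Phi^\top Q\Phi)$ is a product of $k$ independent $\chi^2_\nu$ variables with $\nu\ge5n/8$. By (1),
$$\mathbb E(\chi^2_\nu/n)^{-m'}\le\Big(\frac n{\nu-2m'-2}\Big)^{m'}\le16^{m'}\le2^n .$$
So, outside an event of probability $e^{-nk}p^{-f}$,
$$\Xi\le(2e\sqrt\kappa)^{nk}e^{nz}.\tag{4}$$

We now relate $\Xi$ to the product $\Theta_k$ of the $k$ largest eigenvalues of $H^{-1}$. The column space of $H^{-1/2}U$ has the matrix angular central Gaussian law [8]. With respect to the uniform law, its density at the subspace with orthonormal basis $U'$ is $(\det H)^{k/2}\det(U'^\top HU')^{-d/2}$. If $U'$ is an orthonormal basis of the column space of $H^{-1/2}U$, then $\det(U'^\top HU')=1/\det(U^\top H^{-1}U)$. Hence
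$$\mathbb E_U\det(U^\top H^{-1}U)^m=(\det H)^{k/2}\,\mathbb E_U\det(U^\top HU)^{-m'} .\tag{5}$$

Let $U_1$ be the $k\times k$ matrix of coordinates of $U$ on the $k$ leading eigenvectors of $H^{-1}$. Then $\det(U^\top H^{-1}U)\ge\Theta_k(\det U_1)^2$. A $d\times k$ standard Gaussian matrix $\Psi$ can be written as $U(\Psi^\top\Psi)^{1/2}$ with independent factors. Using Bartlett's decomposition again,
$$\mathbb E(\det U_1)^{2m}=\prod_{i=1}^k\frac{\mathbb E(\chi^2_i)^m}{\mathbb E(\chi^2_{d-i+1})^m}\ge\Big(\frac{m!}{(d+2m)^m}\Big)^k\ge(8e)^{-mk}.$$
Hadamard's inequality gives $\det H\le48^d$. Combining these bounds with (2) and (5), we obtain
$$\Theta_k^m\le(8e)^{mk}\,48^{dk/2}\,e^{16nk+8nz}\,\Xi .$$
By (4), $\log\Theta_k\le Ck+144z$. Choose $\Lambda\ge\max(48,e^C)$, and take $k$ to be the number of eigenvalues of $H$ below $1/\Lambda$. These eigenvalues contribute at most $144z$ to $\Delta(G_N')$.

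Finally, $G_N'\preceq G_N$. So the last bound also applies to the small eigenvalues of $G_N$, and (3) also applies to the large eigenvalues of $G'_N$. ∎

### 5.3. Two preliminary lemmas

**Lemma 2.** *Let $g$ be $r$ or $h$, and let $H$ be positive definite.*

*(a) We have $r(M)\le h(M)\le\|M\|_F^2$ and $g(M_1+M_2)\le2g(M_1)+2g(M_2)$. If $M_1^\top M_1\preceq aM_2^\top M_2$ with $a\ge1$, then $g(M_1)\le a\,g(M_2)$.*

*(b) The inverse, the principal submatrices and the Schur complements of $H$ have defect at most $\Delta(H)$. At most $\Delta(H)$ eigenvalues of $H$ lie outside $[1/(e\Lambda),e\Lambda]$.*

*(c) We have $g(H^{\pm1/2}M)\le e\Lambda\,g(M)+\Delta(H)$.*

*Proof.* Write $g(M)=\mathrm{tr}\,\phi(M^\top M)$, where $\phi$ is increasing and concave with $\phi(0)=0$. For $A_1,A_2\succeq0$,
$$\mathrm{tr}\,\phi(A_1+A_2)\le\mathrm{tr}\,\phi(A_1)+\mathrm{tr}\,\phi(A_2).\tag{6}$$
For $r$, this holds because $(I+A_1+A_2)^{-1}\preceq(I+A_i)^{-1}$. For $h$, it holds because
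$$\det(I+A_1+A_2)=\det(I+A_1)\det\big(I+A_2^{1/2}(I+A_1)^{-1}A_2^{1/2}\big).$$
Part (a) follows from (6), from $\phi(ax)\le a\phi(x)$, and from $(M_1+M_2)^\top(M_1+M_2)\preceq2M_1^\top M_1+2M_2^\top M_2$.

In (b), the claim on principal submatrices follows from Cauchy interlacing, and a Schur complement is the inverse of a principal submatrix of $H^{-1}$. The other claims are immediate from the definition.

In (c) it suffices to treat $H^{1/2}$. By (b), $H\preceq e\Lambda I+H_1$ with $H_1\succeq0$ of rank at most $\Delta(H)$, and (6) gives the claim for $r$. For $h$, let $H_2=\max(H/\Lambda,I)$ in the spectral sense. Then $H\preceq\Lambda H_2$ and $H_2\succeq I$, so
$$\det(I+M^\top HM)\le\det H_2\,\det(H_2^{-1}+\Lambda MM^\top)\le e^{\Delta(H)}\det(I+\Lambda MM^\top).$$
Take logarithms and use (a). ∎

The procedure and the quantities $\tau,\tau_0,\gamma,\ell$ are invariant under invertible linear transformations of $Y$. We therefore assume from now on that $\Sigma=I$. Put $A=B^\top$, and let $\bar A$ be its least squares estimate in the model $S$, completed by zero rows. Thus $\mathbf Y=\mathbf X\bar A+R_S$. Subscripts on $A$ and $\bar A$ select rows. We take $Q$ to be the projector onto the orthogonal complement of the columns of $\mathbf E$.

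**Lemma 3.** *Assume (H1), (H2) and $n\ge C(s+q+\log p)$. With probability at least $1-1/p-\pi_n$, the conclusions of Proposition 1 hold, and*
$$\tfrac14I\preceq W_S\preceq\mathbf E^\top\mathbf E\preceq2I,\qquad\max_j\|R_S^\top x_j\|^2\le C\eta,\qquad\|\bar A_T-A_T\|_F^2\le C\eta|T|\quad(T\subset S).\tag{7}$$

*Proof.* Let $\mathcal E$ be the event $\|\mathbf E^\top\mathbf E-I\|\le1/2$, which has probability $1-\pi_n$. On $\mathcal E$, we apply Proposition 1 conditionally on $\mathbf E$. In particular $\Delta(G_S)=0$.

For $1\le j\le p$, put $y_j=(I-P_{S\setminus\{j\}})x_j$ and $v_j=y_j/\|y_j\|$. Let $v$ be one of the $v_j$, or $\mathbf X_SG_S^{-1/2}w$ for a fixed unit vector $w$. For a fixed unit vector $u\in\mathbb R^q$ and $a>0$,
$$P\big(\{|v^\top\mathbf Eu|>a\}\cap\mathcal E\big)\le2e^{-cna^2}.$$
If the errors are sub-Gaussian, this follows by conditioning on $\mathbf X$. If $X$ is Gaussian, it follows by conditioning on $\mathbf E$, because $v$ is then uniform on the unit sphere.

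Take $1/4$-nets for $u$ and $w$. Outside a further event of probability $1/(2p)$,
$$\max_j\|\mathbf E^\top v_j\|^2\le C\eta,\qquad\|P_S\mathbf E\|^2\le C(s/n+\eta)\le1/4 .$$
The first claim of (7) follows from $W_S=\mathbf E^\top(I-P_S)\mathbf E$. The vector $R_S^\top x_j$ is zero for $j\in S$ and equals $\mathbf E^\top y_j$ otherwise, with $\|y_j\|^2\le\Lambda$. For $j\in S$, row $j$ of $\bar A-A$ is $v_j^\top\mathbf E/\|y_j\|$, with $\|y_j\|^2\ge1/\Lambda$. Finally, $12e^{-n}\le1/(2p)$. ∎

### 5.4. The criterion near an arbitrary model

This subsection is deterministic, and takes place on the event of Lemma 3. Fix any $K$ with $|K\cup S|\le n/4$, and put
$$T=S\setminus K,\quad F=K\setminus S,\quad N=K\cup S,\quad t=|T|,\quad f=|F|,\quad\bar\tau=r(\bar A_T).$$
The columns of $\mathbf X_N$ and $\mathbf E$ are linearly independent, so $W_K$ is invertible. The matrix $O_K=R_KW_K^{-1/2}$ has orthonormal columns, and for $K\subset K'\subset N$,
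$$L(K)-L(K')=-\log\det(I-O_K^\top P_{K'}O_K)\ge\|P_{K'}O_K\|_F^2 .\tag{8}$$
With $Z=(I-P_K)\mathbf X_T$, we also have
$$R_K=Z\bar A_T+(I-P_K)R_S,\qquad Z^\top Z\preceq\Lambda I,\qquad\Delta(Z^\top Z)\le C\eta f .\tag{9}$$
Indeed, $Z^\top Z\preceq G_T$, and $Z^\top Z$ is a Schur complement of $G_N$.

The first lemma bounds what the irrelevant variables can gain together.

**Lemma 4.** *We have $L(K\setminus F)-L(K)\le C(\bar\tau+\eta f)$. In particular,*
$$\tfrac12\|P_NR_S\|_F^2\le L(S)-L(N)\le C\eta f .\tag{10}$$

*Proof.* We may assume $f\ge1$. Put $K_0=K\setminus F=S\setminus T$ and $M=\mathbf X_F^\top O_{K_0}$. Let $H$ be the Gram matrix of $\mathbf X_F$ after projecting out the columns of $\mathbf X_{K_0}$ and $\mathbf Y$. Then $\mathbf X_F^\top(I-P_{K_0})\mathbf X_F=H+MM^\top$. Computing the Gram determinant of $(I-P_{K_0})(\mathbf X_F,\mathbf Y)$ in two ways gives
$$\det(H+MM^\top)\det W_K=\det W_{K_0}\det H .$$
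Thus $L(K_0)-L(K)=h(H^{-1/2}M)$.

Projecting out the larger space spanned by $\mathbf X_S$ and $\mathbf E$ gives a matrix $H_0\preceq H$, which is a Schur complement of $G'_N$. By Lemma 2,
$$L(K_0)-L(K)\le h(H_0^{-1/2}M)\le C\,h(M)+C\eta f .$$

It remains to bound $h(M)$. Write $R_{K_0}=R_S+R'$, where $R'=(I-P_{K_0})\mathbf X_T\bar A_T$. The columns of $R'$ are orthogonal to those of $R_S$, so $W_{K_0}\succeq\frac14I+R'^\top R'$. Also $R'^\top R'\preceq\Lambda\bar A_T^\top\bar A_T$. Hence
$$\|R'W_{K_0}^{-1/2}\|_F^2\le r(2R')\le4\Lambda\bar\tau .$$
We have $\mathbf X_F^\top=G_F^{1/2}U^\top$ for some $U$ with orthonormal columns, and $\Delta(G_F)\le C\eta f$. So Lemma 2(c) gives
$$h(\mathbf X_F^\top R'W_{K_0}^{-1/2})\le C(\bar\tau+\eta f).$$
By (7), $\|\mathbf X_F^\top R_SW_{K_0}^{-1/2}\|_F^2\le C\eta f$. Lemma 2(a) now gives $h(M)\le C(\bar\tau+\eta f)$, which proves the first claim.

Applying it with $K=N$ gives the right inequality in (10). The left one follows from (8) and $W_S\preceq2I$. ∎

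**Lemma 5 (deletion).** *Suppose that $f\ge1$, and let $D$ minimize $J_K(D)/|D|$ over the nonempty subsets of $K$. Then*
$$\frac{L(K\setminus D)-L(K)}{|D|}\le C\Big(\frac{\bar\tau}f+\eta\Big).$$

*Proof.* For $D'\subset K$, let $M_{D'}$ have rows $\hat b_j^\top W_K^{-1/2}$, $j\in D'$, and put $H_{D'}=\mathbf X_{D'}^\top(I-P_{K\setminus D'})\mathbf X_{D'}$. Since
$$R_{K\setminus D'}=R_K+(I-P_{K\setminus D'})\mathbf X_{D'}M_{D'}W_K^{1/2}$$
is an orthogonal decomposition, we have
$$L(K\setminus D')-L(K)=h(H_{D'}^{1/2}M_{D'}),\qquad\text{while}\qquad J_K(D')=h(M_{D'}).$$

The matrix $H_F$ is a Schur complement of a principal submatrix of $G_N$, so $\Delta(H_F)\le C\eta f$. By Lemma 2(c) and Lemma 4,
$$J_K(F)\le C\big(L(K\setminus F)-L(K)\big)+C\eta f\le C(\bar\tau+\eta f).$$

For the chosen block, $H_D\preceq G_D$, and $G_D$ is a principal submatrix of $G_{S\cup D}$. So $\Delta(G_D)\le C\eta|D|$, a bound that involves $|D|$ and not $f$. By Lemma 2,
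$$L(K\setminus D)-L(K)\le h(G_D^{1/2}M_D)\le C\,J_K(D)+C\eta|D| .$$
Divide by $|D|$ and use $J_K(D)/|D|\le J_K(F)/f$. ∎

**Lemma 6 (addition).** *Suppose that $t\ge1$, and let $\alpha=\max_{j\in T}\{L(K)-L(K\cup\{j\})\}$. Then $\bar\tau\le C(t\alpha+\eta f)$.*

*Proof.* By (8), $\|x_j^\top O_K\|^2\le\|x_j\|^2\alpha$ for $j\in T$. Hence
$$\|Z^\top O_K\|_F^2=\|\mathbf X_T^\top O_K\|_F^2\le\Lambda t\alpha .$$
Put $\Omega=(I+\bar A_T^\top\bar A_T)^{-1/2}$. Then $\bar\tau=\|\bar A_T\Omega\|_F^2$, $\|\bar A_T\Omega\|\le1$ and $\|\Omega\|\le1$. By (7) and (9), $\|W_K^{1/2}\Omega\|=\|R_K\Omega\|\le C$.

Let $H=Z^\top Z$, and let $\Pi$ be its spectral projector for the eigenvalues that are at least $1/(e\Lambda)$. By (9) and Lemma 2(b), $I-\Pi$ has rank at most $C\eta f$. Therefore
$$\|(I-\Pi)\bar A_T\Omega\|_F^2\le C\eta f .$$

Multiplying the identity in (9) by $Z^\top$ gives $Z^\top R_K=H\bar A_T+Z^\top P_NR_S$. Hence
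$$\Pi\bar A_T\Omega=(\Pi H^{-1})(Z^\top O_K)(W_K^{1/2}\Omega)-(\Pi H^{-1}Z^\top)(P_NR_S)\,\Omega .$$
We have $\|\Pi H^{-1}\|\le e\Lambda$ and $\|\Pi H^{-1}Z^\top\|^2\le e\Lambda$. With (10), this gives $\|\Pi\bar A_T\Omega\|_F^2\le C(t\alpha+\eta f)$. Adding the two bounds proves the lemma. ∎

**Lemma 7.** *Let $\hat A$ be the least squares estimate of $A$ in the model $K$, completed by zero rows. Then*
$$\tau_0(T)\le C\big\{L(K)-L(N)+\eta(f+t)\big\},\qquad r(\hat A-A)\le C\big\{\bar\tau+\eta(f+s)\big\}.$$

*Proof.* By (9), $P_NR_K=Z\bar A_T+(P_N-P_K)R_S$. We have $W_K=W_N+R_K^\top P_NR_K$ and $W_N\preceq2I$, so
$$L(K)-L(N)=h(P_NR_KW_N^{-1/2})\ge\tfrac12h(P_NR_K).$$
Lemma 2, used with (10), (9) and (7) in turn, gives
$$h(Z\bar A_T)\le2h(P_NR_K)+C\eta f,\qquad h(\bar A_T)\le Ch(Z\bar A_T)+C\eta f,\qquad\tau_0(T)\le2h(\bar A_T)+C\eta t .$$
This proves the first inequality.

For the second, (9) gives
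$$\mathbf X(\hat A-\bar A)=R_S-R_K=P_KR_S-Z\bar A_T .$$
So $r(\mathbf X(\hat A-\bar A))\le C(\bar\tau+\eta f)$ by (9) and (10). The nonzero rows of $\hat A-\bar A$ lie in $N$. Lemma 2(c) with $H=G_N$ then gives $r(\hat A-\bar A)\le C(\bar\tau+\eta f)$. We conclude with $\|\bar A-A\|_F^2\le C\eta s$ and Lemma 2(a). ∎

### 5.5. Proof of Theorem 2

We work on the event of Lemma 3. The constants in Lemmas 3 to 7 do not depend on $C_0$, which we now take large in terms of them. In particular $s\le n/32$, so these lemmas apply to every $K$ with $|K|\le n/8$.

*Number of moves.* By (10), every such $K$ satisfies
$$\mathrm{IC}_\mu(K)\ge L(N)+\mu f\ge L(S)\ge-q\log4 .$$
Also $\mathrm{IC}_\mu(\emptyset)\le q\log\|\mathbf Y\|^2\le q\log(2\Lambda\gamma+4)$. Each move lowers the criterion by at least $\mu/2\ge q/(2n)$. So there are at most $Cn\log(2+\gamma)$ moves.

*(i)* Let $K=\widehat S_\mu$. If $f\ge1$, the last proposed deletion was refused, so $L(K\setminus D)-L(K)>\mu|D|/2$. Lemma 5 and $\mu\ge C_0\eta$ then give
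$$f\le C\bar\tau/\mu .\tag{11}$$
This also holds if $f=0$. Since $\bar\tau\le q$ and $\mu\ge C_0q/n$, we get $f\le n/32$. So $|K|+1\le n/8$, and additions were permitted at the last step.

No addition was accepted. If $t\ge1$, this means that $\alpha<3\mu/2$, and Lemma 6 with (11) gives
$$\bar\tau\le C\mu t+C\frac\eta\mu\,\bar\tau\le C\mu t+\frac12\bar\tau .$$
Thus $\bar\tau\le C\mu t$, which is trivial if $t=0$. By (11), $f\le Ct$. By (7) and Lemma 2(a), $\tau(T)\le2\bar\tau+C\eta t\le C\mu t$.

*(ii)* Since $V\preceq I$, Lemma 7 and the bounds just proved give
$$\ell(\widehat B_\mu,B)\le r(\hat A-A)\le C\{\mu t+\eta(f+s)\}\le C\mu s .$$

*(iii)* If $T$ were nonempty, (i) would give $1/\rho\le\tau(T)/|T|\le C_1\mu$, contrary to the hypothesis. So $T$ is empty. By (i), so is $\widehat S_\mu\setminus S$.

*(iv)* Let $|K|\le n/8$. By Lemma 7 and $\tau_0(T)\ge t/\rho_0$,
$$\mathrm{IC}_\mu(K)-\mathrm{IC}_\mu(S)\ge\Big(\frac1{C\rho_0}-\mu-\eta\Big)t+(\mu-\eta)f-\big\{L(S)-L(N)\big\}.\tag{12}$$
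By (10), the right side is at least $\{1/(C\rho_0)-2\mu\}t+\mu f/2$. For $C_1$ large, this is positive unless $t=f=0$. ∎

### 5.6. Proof of Theorem 3

Assumption (H2) holds in both cases. By Lemma 1, $n\ge C_0(s+q+\log p)$ if $C_2$ is large. We first show that the constant on the right of (10) can be taken equal to 16.

Fix $N=S\cup F$ with $|N|\le n/4$ and $f\ge1$. In the orthogonal complement of the columns of $\mathbf X_S$, consider the column spaces of $R_S$ and of $(I-P_S)\mathbf X_F$. If $\varepsilon$ is Gaussian, the first is uniformly distributed given $\mathbf X$. If $X$ is Gaussian, the second is uniformly distributed given $\mathbf X_S$ and $\mathbf E$. In both cases, given that $\mathbf E$ has rank $q$, the ratio $\det W_N/\det W_S$ has Wilks' distribution. It is distributed as a product of independent $\mathrm{Beta}(a_i,q/2)$ variables, where
$$a_i=\frac{n-s-q-i+1}2\ge\frac{5n}{16},\qquad1\le i\le f .$$
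By (1), the moment of order $-n/8$ of each factor is
$$\frac{\Gamma(a_i+q/2)}{\Gamma(a_i)}\cdot\frac{\Gamma(a_i-n/8)}{\Gamma(a_i-n/8+q/2)}\le\Big(\frac{n/2}{n/8}\Big)^{q/2}=2^q .$$
By Markov's inequality, $L(S)-L(N)>16\eta f$ has probability at most $2^{qf}e^{-2(q+\log p)f}\le(ep^2)^{-f}$. The sum of these bounds over the nonempty sets $F$ is at most $1/p$. So, with probability at least $1-2/p-\pi_n$, the event of Lemma 3 holds together with
$$L(S)-L(N)\le16\,\eta\,|N\setminus S|\qquad\text{for all }N\supset S\text{ with }|N|\le n/4 .\tag{13}$$

Inequality (12) is valid for every $\mu$. With $\mu=20\eta$, (13) and $\rho_0\le\rho$, it gives
$$\mathrm{IC}_{20\eta}(K)-\mathrm{IC}_{20\eta}(S)\ge\Big(\frac1{C\rho}-21\eta\Big)t+3\eta f .$$
For $C_2$ large, $S$ is therefore the unique minimizer of $\mathrm{IC}_{20\eta}$.

We may assume $C_0\ge20$. The grid then contains some $\mu\in[C_0\eta,2C_0\eta]$, and $2C_0\eta<1/(C_1\rho)$ for $C_2$ large. By Theorem 2(iii), the search with this $\mu$ returns $S$. Hence $\widehat S=S$.

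Finally, (13) shows that the count of moves in Section 5.5 applies to every $\mu\ge20\eta$, and the grid has $O(\log n)$ points. ∎

### 5.7. Proof of Theorem 4

*(i)* Fix a nonempty $T\subset S$ and put $t=|T|$. Keep the columns of $B_{S\setminus T}$ in place. Put the columns of $B_T$, in their given order, at a uniformly random set $\mathcal T$ of $t$ of the other positions. The number of possible sets is
$$\binom{p-s+t}t\ge(p/s)^t .$$

The vector $Y'=Y-B_{S\setminus T}X_{S\setminus T}$ has second moment matrix at most $I+B_TB_T^\top$, since $V\preceq I$. The design is independent of $\mathcal T$. So the mutual information between $\mathcal T$ and the data is at most $n$ times the difference between the entropies of $Y'$ and $\varepsilon$. The Gaussian law maximizes entropy for given second moments, and this information is therefore at most $n\tau_0(T)/2$.

By Fano's inequality,
$$\frac n2\,\tau_0(T)\ge\frac t2\log\frac ps-\log2\ge\frac t2\log\frac p{4s}.$$
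Maximizing over $T$ gives the claim.

*(ii)* Let $a\in(0,1)$ be a small numerical constant. We construct a family $\mathcal B$ of matrices with $s$ nonzero columns such that, for distinct $B,B'\in\mathcal B$,
$$\log|\mathcal B|\ge c\,sn\eta,\qquad\|B\|_F^2=as\eta,\qquad\|B\|\le C,\qquad\|B-B'\|_F^2\ge as\eta ,\tag{14}$$
where $c$ and $C$ are numerical and do not depend on $a$. By hypothesis, $\eta(1+s/q)\le1$.

Suppose that $q\le\log p$. Take $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ positions. In block $i$, place at one position the column $\sqrt{a\eta}\,e_{1+(i\bmod q)}$, where $e_1,\dots,e_q$ is the canonical basis. Then $\|B\|^2\le a\eta\lceil s/q\rceil\le1$. A greedy packing gives at least $m^s/(2^sm^{s/2})$ choices of positions, any two of which differ in at least $s/2$ blocks. This yields (14).

Suppose that $q>\log p$. Fill the first $s$ columns with entries $\pm\sqrt{a\eta/q}$. At least half of all $q\times s$ sign matrices have norm at most $C(\sqrt s+\sqrt q)$ [20, Theorem 4.4.5], and for these $\|B\|\le C$. By Hoeffding's inequality, a greedy packing among them gives at least $e^{sq/8}/2$ matrices, any two of which differ in at least $sq/4$ entries. This again yields (14).

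By (14) and $(2\kappa)^{-1}I\preceq V\preceq I$, distinct members of $\mathcal B$ satisfy $\ell(B,B')\ge c\,as\eta$. By Lemma 2(a), an estimate whose loss is less than a quarter of this bound determines the true member.

The Kullback–Leibler divergence between the laws of the sample under $B$ and under $0$ is at most $n\|B\|_F^2/2=asn\eta/2$. For $a$ small, this is at most $\frac14\log|\mathcal B|$. For $p$ large, Fano's inequality then shows that every rule misidentifies some member of $\mathcal B$ with probability at least $1/2$. ∎

## References

[1] B. An, J. Guo, H. Wang. Multivariate regression shrinkage and selection by canonical correlation analysis. *Comput. Statist. Data Anal.*, 62:93–107, 2013.

[2] Z. Bai, K. P. Choi, Y. Fujikoshi, J. Hu. KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230, 2023.

[3] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *Adv. Neural Inf. Process. Syst.*, 35, 2022.

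[4] J. D. Blanchard, M. E. Davies. Recovery guarantees for rank aware pursuits. *IEEE Signal Process. Lett.*, 19:427–430, 2012.

[5] L. Breiman, P. Spector. Submodel selection and evaluation in regression. The $X$-random case. *Internat. Statist. Rev.*, 60:291–319, 1992.

[6] E. J. Candès, Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory*, 57:7235–7254, 2011.

[7] J. Chen, Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95:759–771, 2008.

[8] Y. Chikuse. The matrix angular central Gaussian distribution. *J. Multivariate Anal.*, 33:265–274, 1990.

[9] A. Das, D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *Proc. 28th Int. Conf. Machine Learning*, 2011.

[10] M. E. Davies, Y. C. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory*, 58:1135–1146, 2012.

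[11] Y. Fujikoshi, K. Satoh. Modified AIC and $C_p$ in multivariate linear regression. *Biometrika*, 84:707–716, 1997.

[12] S. Iwata, L. Fleischer, S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM*, 48:761–777, 2001.

[13] Y. Jin, B. D. Rao. Support recovery of sparse signals in the presence of multiple measurement vectors. *IEEE Trans. Inform. Theory*, 59:3139–3157, 2013.

[14] K. Lee, Y. Bresler, M. Junge. Subspace methods for joint sparse recovery. *IEEE Trans. Inform. Theory*, 58:3613–3641, 2012.

[15] K. Lounici, M. Pontil, S. van de Geer, A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 39:2164–2204, 2011.

[16] A. Mbina Mbina, G. M. Nkiet, A. Nguessan. Variable selection in multiple regression with random design. arXiv preprint, June 2015.

[17] M. Narasimhan, J. Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. *Proc. 21st Conf. Uncertainty in Artificial Intelligence*, 2005.

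[18] G. Obozinski, M. J. Wainwright, M. I. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 39:1–47, 2011.

[19] M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015:9594–9617, 2015.

[20] R. Vershynin. *High-dimensional probability*. Cambridge University Press, Cambridge, 2018.

[21] N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.*, 6:38–90, 2012.

[22] T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory*, 57:4689–4708, 2011.
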